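\documentclass[sigconf,nonacm]{acmart}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title{The Privacy Cost of Few Kraus Matrices in Quantum Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Depolarizing noise gives the best trade-off between fidelity and quantum local differential privacy (QLDP). On an $N$-dimensional system it has $N^2$ Kraus matrices, so it needs the largest environment that any mechanism can need.

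This paper asks how much the QLDP value must increase, at the same fidelity, when only $K$ Kraus matrices are allowed. This overhead is finite exactly when $K\ge 2N-1$. We prove that it is $\Theta(\sqrt{N/K})$ for $CN\le K\le N^{3/2}$, uniformly in the fidelity, so random unitary noise is optimal up to a constant in that range. For larger $K$ the square-root law breaks down. At fixed fidelity and fixed $K/N^2$, the overhead is $\Theta(N^{-2/3})$ if $1/4<K/N^2<1/2$ and $\Theta(N^{-1})$ if $1/2<K/N^2<1$. Both orders are attained by explicit mechanisms built from binary simplex codes. Our lower bound also proves a 2006 conjecture of Dickinson and Nayak for errors $\eta\ge2^{-n/4}$: approximate encryption of $n$ qubits needs $n+2\log_2(1/\eta)-O(1)$ key bits. The code mechanisms show that this bound fails at $\eta=2^{-n/2}$.
\end{abstract}
\keywords{Quantum Computing, Local Differential Privacy, Kraus Rank, Approximate Randomization.}
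\maketitle

\section{Introduction}
A client who sends a quantum state to an untrusted server can protect it by adding noise first. Quantum local differential privacy (QLDP)~\cite{HRF} measures this protection by a number $\epsilon$: changing the input may change the probability of any measurement outcome by a factor of at most $e^\epsilon$. Guan~\cite{Guan} showed that depolarizing noise has the best fidelity among unital $\epsilon$-QLDP mechanisms. Nuradha, Bhalerao and Leditzky~\cite{NBL} removed the unitality assumption.

The noise has to be produced on the client's own device. A mechanism whose environment starts in a pure state of dimension $K$ has at most $K$ Kraus matrices. So does a mechanism that selects a unitary with $\log_2K$ random bits. Depolarizing noise in dimension $N$ needs $K=N^2$. According to \cite[Theorem~3 and Corollary~2]{Guan}, every mechanism with finite $\epsilon$ needs that many. This is not the case: a qubit mechanism that applies one of the Pauli matrices $I,X,Y$ uniformly at random is $(\ln2)$-QLDP. There is therefore a trade-off among three quantities, and it raises two questions.
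\begin{enumerate}
\item How much privacy is lost, at a given fidelity, by using only $K$ Kraus matrices?
\item Is randomly chosen noise the best way to use them?
\end{enumerate}

We call the loss the \emph{privacy overhead}. Table~\ref{tab} summarizes our answer to the first question. The answer to the second is yes, up to a constant, for $CN\le K\le N^{3/2}$, and no for $K$ of order $N^2$.

\begin{table}[h]
\caption{The privacy overhead (Theorem~\ref{thm:main}). In the last two rows, $\kappa$ and the fidelity are fixed.}\label{tab}
\begin{tabular}{lll}
\toprule
Kraus rank & Overhead & Attained by\\
\midrule
$K\le 2N-2$ & $\infty$ & \\
$CN\le K\le N^{3/2}$ & $\Theta(\sqrt{N/K})$ & random unitaries\\
$\kappa N^2$, $\frac14<\kappa<\frac12$ & $\Theta(N^{-2/3})$ & code of length 3\\
$\kappa N^2$, $\frac12<\kappa<1$ & $\Theta(N^{-1})$ & code of length 1\\
\bottomrule
\end{tabular}
\end{table}

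The main difficulty lies in the lower bounds. A mechanism with few Kraus matrices has outputs that are far from those of depolarizing noise in Hilbert--Schmidt norm. But privacy mainly requires that no output eigenvalue be too \emph{small}. A mechanism can place the whole discrepancy in a few large eigenvalues at little cost, and our code mechanisms do so. We show that transposition is essentially the only way to do this, and that complete positivity limits how much transposition is available.

Our contributions are:
\begin{enumerate}
\item \emph{Proving} the square-root law for the overhead, with a lower bound that covers all mechanisms, unital or not.
\item \emph{Constructing} mechanisms from linear codes that beat this law, and proving that the first two have optimal order.
\item \emph{Determining} the key length of approximate quantum encryption up to an additive constant, for errors at least $N^{-1/4}$.
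\end{enumerate}

\subsection{Related Works}
{\bf Unrestricted versus Rank-limited Mechanisms.} The optimality theorems of~\cite{Guan,NBL} place no limit on the Kraus rank. The proof in~\cite{NBL} averages a mechanism over the unitary group, which does not preserve such a limit. The threshold $2N-1$ is the known least codimension of a subspace without product vectors~\cite{Wallach,Partha}. Accardi and Souissi~\cite{AS} state it as the least Kraus rank of a positivity improving map, with a Hankel example. Our Proposition~\ref{prop:threshold} only translates this fact to QLDP. These works concern whether outputs are positive definite, whereas we need the size of their least eigenvalue.

{\bf Upper versus Lower Bounds for Randomization.} Hayden, Leung, Shor and Winter~\cite{HLSW} showed that far fewer than $N^2$ unitaries can approximately randomize all states. For error $\eta$, the number $O(N/\eta^2)$ suffices in trace norm~\cite{DN} and in relative operator norm~\cite{Aubrun}. Lancien and Winter~\cite{LW} compress general channels. Our upper bound $O(\sqrt{N/K})$ is a direct consequence of~\cite{Aubrun}. The general lower bounds in these papers are of order $N$ and do not grow as $\eta\to0$. Dickinson and Nayak~\cite{DN} conjectured that their construction is optimal, and improved the lower bound for Pauli mixtures with $\eta<N^{-1/2}$. We know of no earlier proof of $\Omega(N/\eta^2)$ in trace norm.

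{\bf Eigenvalue-based versus Operator Space Techniques.} We start from the eigenvalue formula of~\cite{Guan}. We then use a noncommutative Khintchine inequality of Haagerup and Pisier~\cite{HP}, Haagerup's little Grothendieck inequality~\cite{Haagerup}, and the two-copy case of Casini's reflection positivity argument~\cite{Casini}. Our first code mechanism uses the symmetric counterpart of the Werner--Holevo channel~\cite{WH}. The others use sums of partial swaps, which also underlie the quantum weight enumerators of Rains~\cite{Rains}.

\section{Preliminaries}
\subsection{States and Mechanisms}
Let $\cH=\mathbb C^N$ with $N\ge2$. For a unit vector $\ket\psi$ we write $\psi=\ketbra\psi\psi$, and $\EE_\psi$ is the uniform average. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the operator norm, and $Z_\pm\ge0$ for the positive and negative parts of a Hermitian matrix $Z$. The letters $c,C$ denote positive universal constants that may change between lines, and $c_\delta,C_\delta$ may depend on $\delta$.

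A completely positive (CP) map has the form $\Psi(\rho)=\sum_kE_k\rho E_k^\dagger$. The least number of terms is its \emph{Kraus rank}, which equals the rank of its Choi matrix
\[J=\sum_{i,j}\ketbra ij\otimes\Psi(\ketbra ij).\]
A \emph{mechanism} is a trace-preserving CP map on $\cH$. On a tensor product, $\Gamma$ and $\tr_1$ denote transposition and trace on the first factor.

\subsection{Privacy and Utility}
A mechanism $\cE$ is $\epsilon$-QLDP if $\tr M\cE(\rho)\le e^\epsilon\tr M\cE(\sigma)$ for all states $\rho,\sigma$ and all $0\le M\le I$. By \cite[Theorem~2]{Guan}, the least such $\epsilon$ is
\[\epsilon^*(\cE)=\max_{\phi,\psi,\psi'}\ln\frac{\bra\phi\cE(\psi)\ket\phi}{\bra\phi\cE(\psi')\ket\phi},\]
where we read $0/0$ as $1$. The fidelity and anti-trace distance utilities are
\[F(\cE)=\min_\psi\bra\psi\cE(\psi)\ket\psi,\quad \hat T(\cE)=1-\tfrac12\max_\psi\|\cE(\psi)-\psi\|_1.\]
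They satisfy $\hat T\le F$. For $1/N\le f<1$, the least QLDP value compatible with $F(\cE)\ge f$ is~\cite{Guan,NBL}
\[\epsilon_0(f)=\ln\frac{(N-1)f}{1-f}.\]

\subsection{Three Known Results}
\begin{fact}[{\cite[Theorem~1]{Aubrun}}]\label{fact:A}
If $0<\eta<1$ and $m\ge CN/\eta^2$, some uniform mixture $\cR$ of $m$ unitary mechanisms satisfies $\|\cR(\rho)-I/N\|\le\eta/N$ for all states $\rho$.
\end{fact}

\begin{fact}[{\cite[Theorem~3.6, degree two]{HP}}]\label{fact:HP}
Let $z,z'$ be independent standard complex Gaussian vectors. Every block matrix $W=\sum_{i,j}\ketbra ij\otimes W_{ij}$ can be written as $W_1+W_2^\Gamma+W_3+W_4$ with
\[\|W_1\|_1+\|W_2\|_1+\tr G_3+\tr G_4\le C\,\EE\Big\|\sum_{i,j}z_i\bar z'_jW_{ij}\Big\|_1,\]
where $G_3=(\tr_1W_3^\dagger W_3)^{1/2}$ and $G_4=(\tr_1W_4W_4^\dagger)^{1/2}$.
\end{fact}
The statement in~\cite{HP} uses random phases. The Gaussian form follows by applying Jensen's inequality to the moduli.

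\begin{fact}[{\cite[Theorem~3.2]{Haagerup}}]\label{fact:G}
Let $u$ be a linear map from matrices to a Hilbert space with $\|u(b)\|\le\lambda\|b\|$ for all $b$. Then there are states $\rho_1,\rho_2$ such that
$\|u(b)\|^2\le\lambda^2(\tr\rho_1b^\dagger b+\tr\rho_2bb^\dagger)$ for all $b$.
\end{fact}

\section{Threat and Resource Model}
As in~\cite{Guan}, the adversary receives the output and may measure it in any way. The environment stays with the client. We add a limit on the Kraus rank.

\begin{problem}[Privacy overhead]\label{prob}
For $K\ge1$ and $1/N\le f<1$, determine
\[\Delta_N(K,f)=\inf_{\cE}\ \epsilon^*(\cE)-\epsilon_0(f),\]
where $\cE$ ranges over mechanisms on $\cH$ with Kraus rank at most $K$ and $F(\cE)\ge f$.
\end{problem}

All proofs are in the appendix. We first record when the problem is feasible.

\begin{proposition}\label{prop:threshold}
$\Delta_N(K,f)<\infty$ if and only if $K\ge2N-1$.
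\end{proposition}

\section{Lower Bounds on the Overhead}
\subsection{From Privacy to Flat Maps}
The map $\rho\mapsto\tr(\rho)I$ has Kraus rank $N^2$. We need the following weak notion of closeness to it.

\begin{definition}
Let $t\ge1$. A CP map $\Psi$ on $\cH$ is \emph{$t$-flat} if $\tr\Psi(I)\le N^2+tN$ and $\tr(I-\Psi(\psi))_+\le t$ for every pure state $\psi$.
\end{definition}

A nearly optimal mechanism becomes flat once the identity component is removed from its Kraus matrices.

\begin{lemma}\label{lem:reduce}
Let $\cE$ have Kraus matrices $E_1,\dots,E_K$, with $F(\cE)\ge f$ and $\epsilon^*(\cE)=\epsilon_0(f)+\Delta<\infty$. Put $\mu=fe^{-\epsilon^*(\cE)}$ and
\[\tilde E_k=E_k-\frac{\tr E_k}{N}I,\qquad \Psi(\rho)=\frac1\mu\sum_k\tilde E_k\rho\tilde E_k^\dagger.\]
Then $\Psi$ is $t$-flat for $t=\max\{1,N(e^\Delta-1)\}$.
\end{lemma}

\subsection{The Kraus Rank of Flat Maps}
The next theorem is our main technical result.

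\begin{theorem}\label{thm:flat}
Let $\Psi$ be $t$-flat with Kraus rank at most $K$, where $K\ge N$.
\begin{enumerate}
\item We always have $t/N\ge c\min\{\sqrt{N/K},\,N^2/K^{3/2}\}$.
\item If $K\le(\frac12-\delta)N^2$ with $0<\delta<\frac12$, then $t/N\ge c_\delta(N/K)^{2/3}$.
\end{enumerate}
\end{theorem}

For $K\le N^{3/2}$, the minimum in (1) is $\sqrt{N/K}$. To prove the theorem, we show that the Choi matrix of a flat map, after trimming, is close to $I+S$. Here $S$ is a signed sum of operators that exchange the two tensor factors. For (1), positivity bounds the overlap of the Choi matrix with such an $S$. For (2), a kernel of more than half the dimension forces a skewed spectrum, while $\tr S^3$ is small because a product of three exchanges is again an exchange.

Above $N^2/2$, a second moment suffices.

\begin{proposition}\label{prop:top}
For $N\ge3$ and $K<N^2$,
\[e^{\Delta_N(K,f)}-1\ge\frac1{N-1}\sqrt{\frac{(N-2)(N^2-1-K)}{N(N+1)(N+2)}}.\]
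\end{proposition}

\section{Optimal Mechanisms with Few Kraus Matrices}
\subsection{Random and Code Mechanisms}
Each of our mechanisms mixes the identity with a noise whose outputs are comparable to $I/N$.

\begin{lemma}\label{lem:mix}
Let $\cR$ be a mechanism with $aI/N\le\cR(\rho)\le bI/N$ for all states $\rho$, where $0<a\le1\le b$. For $1/N\le f<1$, some mixture $\cE=p\,\mathrm{id}+(1-p)\cR$ has $F(\cE)\ge\hat T(\cE)\ge f$ and
\[\epsilon^*(\cE)-\epsilon_0(f)\le\frac{b-a}{Nf}+2\ln\frac1a.\]
\end{lemma}

At constant fidelity, $b$ is divided by $N$. Large output eigenvalues are thus cheap, and the following construction exploits this.

Let $r\ge1$ and $k=2^r-1$. The simplex code $\mathcal C\subseteq\mathbb F_2^k$ is a linear space of $2^r$ words in which each nonzero word has weight $2^{r-1}$. For a state $\rho$ on $(\mathbb C^q)^{\otimes k}$, let $\rho_w$ be its marginal on the support of the word $w$. Define
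\begin{equation}\label{eq:code}
\mathcal T(\rho)=\sum_{w\in\mathcal C}\rho_w^{T}\otimes I,
\end{equation}
where $I$ acts on the factors outside the support of $w$. For example, $r=2$ gives
\[\mathcal T(\rho)=I+\rho_{12}^T\otimes I_3+\rho_{13}^T\otimes I_2+\rho_{23}^T\otimes I_1.\]
The terms with $w\neq0$ are positive maps but are not CP. Because the code is linear, the full sum is CP and its Choi matrix has a large kernel.

\begin{theorem}\label{thm:code}
Let $q=\lceil N^{1/k}\rceil$, $h=kq^{2^{r-1}-1}$ and $K_r=2^{-r}q^k(q^k+h)$. There is a mechanism $\cR$ on $\cH$ of Kraus rank at most $K_r$ with $I/(N+h)\le\cR(\rho)\le2^rI/N$ for all states $\rho$. Consequently,
\[\Delta_N(K_r+1,f)\le\frac{2^r}{Nf}+\frac{2h}N.\]
For fixed $r$ and $f$, we have $K_r=(2^{-r}+o(1))N^2$, and this bound is $O(N^{-2^{r-1}/(2^r-1)})$.
\end{theorem}

The exponents are $1,\frac23,\frac47,\dots$, all larger than $\frac12$. So at fixed fidelity, the codes beat the square-root law at every fixed ratio $K/N^2$.

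\subsection{The Optimal Overhead}
\begin{theorem}\label{thm:main}
The overhead in Problem~\ref{prob} satisfies the following.
\begin{enumerate}
\item If $CN\le K\le N^{3/2}$, then for all $1/N\le f<1$,
\[c\sqrt{N/K}\le\Delta_N(K,f)\le C\sqrt{N/K}.\]
\item For fixed $f\in(0,1)$ and fixed $\kappa$, as $N\to\infty$,
\[\Delta_N(\lfloor\kappa N^2\rfloor,f)=\begin{cases}\Theta(N^{-2/3})&\text{if }\frac14<\kappa<\frac12,\\ \Theta(N^{-1})&\text{if }\frac12<\kappa<1.\end{cases}\]
\end{enumerate}
Both statements also hold if the overhead is defined using $\hat T$ in place of $F$.
\end{theorem}

For $n$ qubits and a small overhead $\Delta\ge C2^{-n/4}$, an environment of $n+2\log_2(1/\Delta)\pm O(1)$ qubits is therefore necessary and sufficient. Depolarizing noise needs $2n$.

\begin{remark}
We do not determine the order of the overhead for $N^{3/2}\ll K\le N^2/4$. For large $N$, our results place it between $c(N/K)^{2/3}$ and $C(N/K)^{1/2}$ there. For $2N-1\le K<CN$ we give no upper bound beyond finiteness.
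\end{remark}

\subsection{Approximate Quantum Encryption}
A mechanism $\cR$ is \emph{$\eta$-randomizing} if $\|\cR(\rho)-I/N\|_1\le\eta$ for all states $\rho$. For $N=2^n$, Dickinson and Nayak~\cite{DN} give such a mixture of unitaries with a key of $n+2\log_2(1/\eta)+O(1)$ bits. They conjecture that this length is optimal up to an additive constant.

\begin{corollary}\label{cor:DN}
\begin{enumerate}
\item If $N^{-1/4}\le\eta\le1$, every $\eta$-randomizing mechanism has Kraus rank at least $cN/\eta^2$.
\item For every $r\ge1$ and $n=(2r+2)(2^r-1)$, some uniform mixture of at most $2^{2n-r+1}$ Pauli operators on $n$ qubits is $2^{-n/2}$-randomizing.
\end{enumerate}
\end{corollary}

Part (1) proves the conjecture for $\eta\ge2^{-n/4}$. Part (2) shows that some restriction on $\eta$ is needed: at $\eta=2^{-n/2}$, the conjectured length $2n-O(1)$ is too large by an unbounded number of bits.

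\section{Conclusion}
We have measured the privacy cost of a small environment. Random unitary noise has optimal overhead, up to a constant, for Kraus ranks between $CN$ and $N^{3/2}$. For ranks of order $N^2$, mechanisms from codes beat the square-root law, and the optimal overhead drops from order $N^{-2/3}$ to order $N^{-1}$ at half of full rank. It remains open where the square-root law ends and whether the longer simplex codes also have optimal order.

\appendix
\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:threshold}}
{\it Proof.} If $F(\cE)\ge f$ and $\epsilon^*(\cE)<\infty$, then for all $\phi,\psi$,
\begin{equation}\label{eq:floor}
\bra\phi\cE(\psi)\ket\phi\ge e^{-\epsilon^*(\cE)}\bra\phi\cE(\phi)\ket\phi\ge fe^{-\epsilon^*(\cE)}>0.
\end{equation}
Rank-one matrices form a projective variety of dimension $2N-2$. So if $K\le2N-2$, the $K$ equations $\bra\phi E_k\ket\psi=0$ have a solution in unit vectors, contradicting \eqref{eq:floor}.

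Conversely, let $L$ be the nilpotent shift on $\cH$. The matrices $I$ and $L^j\pm(L^\dagger)^{N-j}$ for $1\le j<N$ are $2N-1$ unitaries that span the Toeplitz matrices. If $\bra\phi M\ket\psi=0$ for every Toeplitz $M$, then the product of the nonzero Laurent polynomials $\sum_i\bar\phi_i\zeta^i$ and $\sum_j\psi_j\zeta^{-j}$ is zero, which is impossible. By compactness, the uniform mixture $\cR$ of these unitaries satisfies the hypothesis of Lemma~\ref{lem:mix} for some $a>0$. Mixing $\cR$ with the identity adds no Kraus matrix. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:reduce}}
{\it Proof.} Note that $\mu=e^{-\Delta}(1-f)/(N-1)$. Let $\Pi=I-\psi$ and $D_\psi=\Pi\Psi(\psi)\Pi-\Pi$. Since $\Pi\tilde E_k\ket\psi=\Pi E_k\ket\psi$, we have $\Pi\Psi(\psi)\Pi=\Pi\cE(\psi)\Pi/\mu$. Now \eqref{eq:floor} and $\tr\Pi\cE(\psi)\le1-f$ give
\begin{equation}\label{eq:D}
D_\psi\ge0,\qquad\tr D_\psi\le(N-1)(e^\Delta-1).
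\end{equation}
Thus $I-\Psi(\psi)$ is nonpositive on a hyperplane. It has at most one positive eigenvalue, and that eigenvalue is at most $1$.

For traceless $M$, we have $\EE_\psi|\bra\psi M\ket\psi|^2=\|M\|_2^2/(N(N+1))$. Hence
\[\EE_\psi\tr\Pi\Psi(\psi)=\tr\Psi(I)\Big(\frac1N-\frac1{N(N+1)}\Big)=\frac{\tr\Psi(I)}{N+1}.\]
By \eqref{eq:D}, $\tr\Psi(I)\le(N^2-1)e^\Delta\le N^2+tN$. \hfill$\Box$

\subsection{Three Lemmas for Theorem~\ref{thm:flat}}
Let $A,B$ be Hilbert spaces of dimension at most $N$. For $V:A\to B$, define a Hermitian operator on $A\otimes B$ by
\[S_V(x\otimes y)=V^\dagger y\otimes Vx.\]
Then $S_V^\Gamma=\ketbra vv$ for $\ket v=\sum_i\ket i\otimes V\ket i$. A \emph{swap sum of size $\theta$} is an operator $S=\sum_a\pm S_{V_a}$ with $\sum_aV_a^\dagger V_a\le\theta I$ and $\sum_aV_aV_a^\dagger\le\theta I$.

\begin{lemma}\label{lem:swap}
A swap sum of size $\theta$ satisfies $\|S\|\le\theta$, $\|S^\Gamma\|_1\le\theta N$ and $|\tr S^3|\le\theta^3N$.
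\end{lemma}
{\it Proof.} Up to the flip $A\otimes B\to B\otimes A$, the operator $S$ is $\sum_a\pm(V_a^\dagger\otimes I)(I\otimes V_a)$. This is a block row times a block column, each of norm at most $\sqrt\theta$. Next, $\|S^\Gamma\|_1\le\sum_a\|V_a\|_2^2\le\theta N$. Finally,
\[S_{V_a}S_{V_b}S_{V_c}(x\otimes y)=V_a^\dagger V_bV_c^\dagger y\otimes V_aV_b^\dagger V_cx.\]
The trace of this operator is $\tr[(V_a^\dagger V_bV_c^\dagger)(V_aV_b^\dagger V_c)]$. By Cauchy--Schwarz,
\[|\tr S^3|^2\le\sum_{a,b,c}\|V_a^\dagger V_bV_c^\dagger\|_2^2\cdot\sum_{a,b,c}\|V_aV_b^\dagger V_c\|_2^2.\]
Summing over $a$, then $b$, then $c$ bounds each factor by $\theta^3N$. \hfill$\Box$

\medskip
For a $t$-flat map $\Psi$ with Choi matrix $J$, put $\Phi(\rho)=\Psi(\rho)-\tr(\rho)I$. Its Choi matrix is $W=J-I$. Flatness gives
\begin{equation}\label{eq:flat}
\begin{gathered}
\tr\Phi(\psi)\ge-t,\qquad\EE_\psi\tr\Phi(\psi)\le t,\\
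\|\Phi(\psi)\|_1\le\tr\Phi(\psi)+2t.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:structure}
Let $\Psi$ be $t$-flat with Kraus rank at most $K$, and let $0<\delta\le\frac12$. There are subspaces $A,B\subseteq\cH$ with $d=\dim(A\otimes B)\ge(1-\delta)N^2$, and operators $S,X$ on $A\otimes B$, with the following properties. The operator $S$ is a swap sum of size $C_\delta t$. If $J'$ is the compression of $J$ to $A\otimes B$, then
\begin{gather*}
0\le X\le J',\qquad\operatorname{rank}X\le K,\qquad\|X\|\le C_\delta t,\\
\tr X\ge d-C_\delta tN,\qquad\|X-I-S\|_2\le C_\delta t\sqrt N.
\end{gather*}
\end{lemma}
{\it Proof.} \emph{Decomposition.} By \eqref{eq:flat}, a standard complex Gaussian vector $z$ satisfies $\EE\|\Phi(zz^\dagger)\|_1\le3tN$. In the identity
\[zz'^\dagger=\frac14\sum_{\ell=0}^3\mathrm i^\ell(z+\mathrm i^\ell z')(z+\mathrm i^\ell z')^\dagger,\]
each vector $z+\mathrm i^\ell z'$ is distributed as $\sqrt2z$. So $\EE\|\Phi(zz'^\dagger)\|_1\le6tN$. Apply Fact~\ref{fact:HP} to $W$. The four quantities on its left side sum to at most $m=CtN$, where we take $C\ge1$.

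Since $W$ is Hermitian, it is the sum of the Hermitian parts of the four terms. By the spectral theorem, the Hermitian part of $W_2^\Gamma$ is $\sum_a\pm S_{V_a}$ with $\sum_a\|V_a\|_2^2\le m$.

\emph{Compression.} Put $\theta=4m/(\delta N)\ge1$. The positive matrices $\sum_aV_a^\dagger V_a$, $\sum_aV_aV_a^\dagger$, $G_3$ and $G_4$ have trace at most $m$. So each has at most $\delta N/4$ eigenvalues above $\theta$. Let $A$ be the spectral subspace of the first matrix for $[0,\theta]$. Let $B$ be the intersection of the corresponding subspaces of the other three. Then
\[d\ge(1-\delta/4)(1-3\delta/4)N^2\ge(1-\delta)N^2.\]

Let $P_A,P_B$ be the projections onto $A,B$. The compression of $S_V$ is $S_{P_BVP_A}$, so $\sum_a\pm S_{V_a}$ compresses to a swap sum $S$ of size $\theta$. Also,
\[\|W_3(I\otimes P_B)\|_2^2=\tr P_BG_3^2\le\theta m,\]
and likewise $\|(I\otimes P_B)W_4\|_2^2\le\theta m$. With $Y=I+S$, we obtain
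\[J'=Y+R+Q,\quad\|Y\|\le2\theta,\quad\|R\|_1\le m,\quad\|Q\|_2^2\le4\theta m,\]
where $R$ and $Q$ are Hermitian. Summing $\tr P_B\Psi(\psi)\ge\dim B-t$ over an orthonormal basis of the complex conjugate of $A$ gives $\tr J'\ge d-tN$.

\emph{Truncation.} Let $H=(J'-4\theta I)_+$ and $X=J'-H$. Then $0\le X\le J'$, $\operatorname{rank}X\le K$ and $\|X\|\le4\theta$. Let $P$ project onto the support of $H$. Using $(x-2\theta)_+\le x^2/(8\theta)$,
\begin{align*}
\tr H&=\tr P(Y-2\theta I)+\tr PR+\tr P(Q-2\theta I)\\
&\le m+\|Q\|_2^2/(8\theta)\le2m.
\end{align*}
This proves the bound on $\tr X$. Next, $\tr H(X-Y)=\tr H(4\theta I-Y)\ge0$ and $X-Y=R+Q-H$. Therefore
\[\|X-Y\|_2^2\le\tr[(R+Q)(X-Y)]\le6\theta m+\|Q\|_2\|X-Y\|_2.\]
It follows that $\|X-Y\|_2^2\le12\theta m+\|Q\|_2^2\le16\theta m\le C_\delta t^2N$. \hfill$\Box$

\medskip
Fix orthonormal bases $\{e_\alpha\}$ and $\{e'_\beta\}$ of the Hermitian matrices on $A$ and on $B$. For Hermitian $X$ on $A\otimes B$, let $\widehat X$ be the real matrix with entries $\tr X(e_\alpha\otimes e'_\beta)$. Then $\|\widehat X\|_2=\|X\|_2$. Moreover, $\|\widehat X\|$ is the maximum of $\tr X(a\otimes b)$ over Hermitian $a,b$ with $\|a\|_2=\|b\|_2=1$. In particular, compressing $X$ to a product of subspaces does not increase $\|\widehat X\|$.

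\begin{lemma}\label{lem:reflect}
If $0\le X\le J'=I+W'$ on $A\otimes B$, then
\[\|X^\Gamma\|_4^2\le N^2+2\|\widehat{W'}\|\,\|X\|_2.\]
\end{lemma}
{\it Proof.} On $(A\otimes B)^{\otimes2}$, let $\tau_A$ and $\tau_B$ exchange the two copies of $A$ and of $B$, respectively. For Hermitian $X_1,\dots,X_4$,
\begin{align*}
\tr[(X_1\otimes X_2)\tau_A(X_3\otimes X_4)\tau_B]&=\tr[X_1^\Gamma X_3^\Gamma X_2^\Gamma X_4^\Gamma],\\
\tr[(X_1\otimes X_2)\tau_A(X_3\otimes X_4)\tau_A]&=\tr[\widehat X_1^T\widehat X_4\widehat X_2^T\widehat X_3].
\end{align*}
By multilinearity, it suffices to check these for $X_i=a_i\otimes b_i$. Both sides of the first identity then equal $\tr(a_3a_1a_4a_2)\tr(b_1b_3b_2b_4)$. Both sides of the second equal $\tr(a_1a_4)\tr(a_2a_3)\tr(b_1b_3)\tr(b_2b_4)$.

Let $P=X\otimes X$. It commutes with $\tau_A\tau_B$, so $\tr P\tau_AP\tau_A=\tr P\tau_BP\tau_B$. Since $P\ge0$,
\[0\le\tr[P(\tau_A-\tau_B)P(\tau_A-\tau_B)]=2\|\widehat X\|_4^4-2\|X^\Gamma\|_4^4.\]
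This is the reflection positivity inequality of~\cite{Casini}. Next, $0\le P\le P'=J'\otimes X$, so
\[\|\widehat X\|_4^4=\tr P\tau_AP\tau_A\le\tr P'\tau_AP'\tau_A=\|\widehat{J'}^T\widehat X\|_2^2.\]
As $\|\widehat I\|_2\le N$ and $\|\widehat X\|\le\|\widehat X\|_4$, we get
\[\|\widehat X\|_4^2\le N\|\widehat X\|_4+\|\widehat{W'}\|\,\|X\|_2.\]
The claim follows from $N\|\widehat X\|_4\le(N^2+\|\widehat X\|_4^2)/2$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:flat}}
{\it Proof of (1).} We first reduce to the case $\|\widehat W\|\le4t$. By \eqref{eq:flat}, the matrix $\Phi^\dagger(I)+tI$ is positive with trace at most $2tN$. So it is at most $4tI$ on a subspace $A_0$ of dimension $N_0=\lceil N/2\rceil$. For unit vectors in $A_0$, we then have $\|\Phi(\psi)\|_1\le5t$.

Let $u(b)$ be the compression of $\Phi^\dagger(b)$ to $A_0$. Its numerical radius is at most $5t\|b\|$, so $\|u(b)\|_2\le10t\sqrt N\|b\|$. Take $\rho_1,\rho_2$ from Fact~\ref{fact:G}. There is a subspace $B_0$ of dimension $N_0$ on which $\rho_1+\rho_2\le4I/N$. For Hermitian $b$ supported on $B_0$, this gives $\|u(b)\|_2\le20t\|b\|_2$.

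Restrict the inputs of $\Psi$ to $A_0$ and compress its outputs to $B_0$. The resulting map is $5t$-flat in dimension $N_0$, has Kraus rank at most $K$, and satisfies $\|\widehat W\|\le20t$. Replacing $(N,t)$ by $(N_0,5t)$ changes the claim only by a constant. We may thus assume $\|\widehat W\|\le4t$.

Apply Lemma~\ref{lem:structure} with $\delta=\frac12$. If $\tr X<N^2/4$, then $t\ge cN$, and we are done since $K\ge N$. Otherwise $x=\|X\|_2$ satisfies $x\ge\tr X/\sqrt K\ge N^2/(4\sqrt K)$. It then suffices to prove
\begin{equation}\label{eq:x}
x\le C\max\{t\sqrt N,\ t^{1/3}N\}.
\end{equation}

We know that $\|X-S\|_2\le N+Ct\sqrt N$. If $\|X-S\|_2>x/2$, then \eqref{eq:x} follows because $t\ge1$. Otherwise $\tr XS\ge x^2/2$ and $\|S\|_2\le2x$. By H\"older's inequality,
\[\frac{x^4}4\le(\tr X^\Gamma S^\Gamma)^2\le\|X^\Gamma\|_4^2\|S^\Gamma\|_{4/3}^2\le\|X^\Gamma\|_4^2\|S^\Gamma\|_1\|S\|_2.\]
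Lemmas~\ref{lem:swap} and~\ref{lem:reflect} now give $x^3\le CtN(N^2+8tx)$. Hence $x^3\le CtN^3$ or $x^2\le Ct^2N$, which is \eqref{eq:x}.

\medskip\noindent
{\it Proof of (2).} Apply Lemma~\ref{lem:structure} to the original map with the given $\delta$, and put $Z=X-I$. If $\tr Z<-\delta N^2/2$, then $t\ge c_\delta N$ and we are done. So assume $\tr Z\ge-\delta N^2/2$.

We have $Z\ge-I$. At most $K$ eigenvalues of $Z$ are positive, and at least $d-K\ge N^2/2$ equal $-1$. With $\sigma=\tr Z_-$, it follows that
\[\sigma\ge N^2/2,\qquad\tr Z_-^3\le\sigma,\qquad\tr Z_+\ge(1-\delta)\sigma.\]
By convexity and $\sigma/K\ge(1-2\delta)^{-1}\ge(1-\delta)^{-2}$,
\[\tr Z_+^3\ge\frac{(1-\delta)^3\sigma^3}{K^2}\ge\frac{\sigma}{1-\delta}\ge\frac{\tr Z_-^3}{1-\delta}.\]
Writing $y=\|Z\|_3$, we conclude that
\begin{equation}\label{eq:skew}
\tr Z^3\ge\delta\tr Z_+^3\ge\frac\delta2y^3,\qquad y^3\ge\frac{N^6}{64K^2}.
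\end{equation}

Put $v=tN^{1/3}$. Lemmas~\ref{lem:swap} and~\ref{lem:structure} give $|\tr S^3|\le C_\delta v^3$ and
\[\|Z-S\|_3^3\le\|Z-S\|\,\|Z-S\|_2^2\le C_\delta v^3.\]
Telescoping and H\"older's inequality yield
\[|\tr Z^3-\tr S^3|\le\|Z-S\|_3(\|Z\|_3+\|S\|_3)^2\le C_\delta v(y+v)^2.\]
Together with \eqref{eq:skew}, this gives $y^3\le C_\delta v(y+v)^2$, and so $y\le C_\delta v$. Thus $t^3N\ge c_\delta N^6/K^2$, as claimed. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:top}}
{\it Proof.} Take $\cE,\Delta,\Psi,D_\psi$ as in Lemma~\ref{lem:reduce} and its proof. Let
\[\Xi(\rho)=\Psi(\rho)-\tr(\rho)I+\rho/N.\]
Every orthonormal basis $\{M_j\}$ of the traceless matrices satisfies $\sum_jM_j\rho M_j^\dagger=\tr(\rho)I-\rho/N$. Choose one that diagonalizes the Choi matrix of $\Psi$. Then $\Xi(\rho)=\sum_j\lambda_jM_j\rho M_j^\dagger$, and at least $N^2-1-K$ of the real numbers $\lambda_j$ equal $-1$. Put $\Lambda=\sum_j\lambda_j^2$ and $g=\|\Xi(I)\|_2^2$.

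For a standard complex Gaussian vector $z$, Wick's formula gives
\[\EE\|\Xi(zz^\dagger)\|_2^2=g+\Lambda,\qquad\EE|\Xi(zz^\dagger)z|^2\le g+2\Lambda.\]
To see the second bound, write the $i$th coordinate of $\Xi(zz^\dagger)z$ as $\sum_{j,k,l}T_{ijkl}z_jz_k\bar z_l$, where $T_{ijkl}=\bra i\Xi(\ketbra jl)\ket k$. The contraction $j=l$ gives $\Xi(I)z$. The contraction $k=l$ vanishes because the $M_j$ are traceless. The remainder is orthogonal to linear functions of $z$, and its second moment is $\sum T_{ijkl}(\bar T_{ijkl}+\bar T_{ikjl})\le2\Lambda$.

Since $D_\psi=\Pi\Xi(\psi)\Pi$, we have $\|D_\psi\|_2^2\ge\|\Xi(\psi)\|_2^2-2|\Xi(\psi)\ket\psi|^2$. Dividing the Gaussian moments by $\EE|z|^4$ and $\EE|z|^6$ gives
\begin{align*}
\EE_\psi\|D_\psi\|_2^2&\ge\frac{g+\Lambda}{N(N+1)}-\frac{2(g+2\Lambda)}{N(N+1)(N+2)}\\
&\ge\frac{(N-2)\Lambda}{N(N+1)(N+2)}.
\end{align*}
Finally, $\Lambda\ge N^2-1-K$, and $\|D_\psi\|_2\le(N-1)(e^\Delta-1)$ by \eqref{eq:D}. \hfill$\Box$

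\subsection{Proof of Lemma~\ref{lem:mix}}
{\it Proof.} Choose $p\in[0,1)$ with $f=p+(1-p)a/N$. Put $\nu=(1-p)a/N=a(1-f)/(N-a)$. Every state $\rho$ satisfies
\[p\rho+\nu I\le\cE(\rho)\le\Big(f+\frac{b-a}N\Big)I.\]
In particular $\cE(\rho)\ge f\rho$, so $\hat T(\cE)\ge f$. The same bounds give
\[e^{\epsilon^*(\cE)-\epsilon_0(f)}\le\Big(1+\frac{b-a}{Nf}\Big)\frac{N-a}{a(N-1)}.\]
Now use $(N-a)/(N-1)\le2-a\le1/a$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:code}}
{\it Proof.} On one factor, transposition has the swap as its Choi matrix, and $\rho\mapsto\tr(\rho)I$ has the identity. So the term of \eqref{eq:code} indexed by $w$ has Choi matrix $\tau_w$, the swap of the input and output factors in the support of $w$. The map $w\mapsto\tau_w$ is a unitary representation of $\mathcal C$. Hence $\sum_w\tau_w$ is $2^r$ times an orthogonal projection, and $\mathcal T$ is CP with Kraus rank
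\[2^{-r}\sum_{w\in\mathcal C}\tr\tau_w=2^{-r}\big(q^{2k}+kq^{2k-2^{r-1}}\big)=K_r.\]

For a state $\rho$, the term $w=0$ equals $I$. Each of the other $k$ terms lies between $0$ and $I$ and has trace $h/k$. Embed $\cH$ in $(\mathbb C^q)^{\otimes k}$. Let $\mathcal T_0$ be $\mathcal T$ with inputs restricted to $\cH$ and outputs compressed to $\cH$. Then $I\le\mathcal T_0(\rho)\le2^rI$, and $G=\mathcal T_0^\dagger(I)$ satisfies $NI\le G\le(N+h)I$. So
\[\cR(\rho)=\mathcal T_0(G^{-1/2}\rho G^{-1/2})\]
is a mechanism with the stated bounds. Apply Lemma~\ref{lem:mix} with $a=N/(N+h)$ and $b=2^r$. The asymptotic claims follow from $q^k=(1+o(1))N$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}
{\it Proof.} (1) Apply Fact~\ref{fact:A} with $K-1$ unitaries and $\eta=\sqrt{CN/(K-1)}$. If the constant in the hypothesis $K\ge CN$ is large enough, then $\eta\le\frac12$. Lemma~\ref{lem:mix} with $a=1-\eta$ and $b=1+\eta$ gives overhead at most $6\eta$.

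For the lower bound, take any admissible mechanism with finite overhead $\Delta$. Lemma~\ref{lem:reduce} and Theorem~\ref{thm:flat}(1) give
\[\max\{1,N(e^\Delta-1)\}\ge cN\sqrt{N/K}\ge cN^{3/4}.\]
The hypothesis $CN\le N^{3/2}$ forces $N\ge C^2$, so the right side exceeds $1$ if $C$ is large. Hence $\Delta\ge\ln(1+c\sqrt{N/K})$.

(2) The upper bounds are Theorem~\ref{thm:code} with $r=2$ and $r=1$. For $\kappa<\frac12$, Lemma~\ref{lem:reduce} and Theorem~\ref{thm:flat}(2) with $\delta=\frac12-\kappa$ give $N(e^\Delta-1)\ge c_\delta N^{1/3}$ for large $N$. For $\frac12<\kappa<1$, Proposition~\ref{prop:top} gives $N(e^\Delta-1)\ge\sqrt{1-\kappa}-o(1)$.

The lower bounds carry over to $\hat T$ because $\hat T\le F$. The upper bounds carry over by Lemma~\ref{lem:mix}. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:DN}}
{\it Proof.} (1) Let $K$ be the Kraus rank. If $K\ge N^{3/2}$, then $K\ge N/\eta^2$ already. Suppose $K<N^{3/2}$. Since $\cR(\psi)$ has rank at most $K$, we have $\eta\ge2(1-K/N)$, so $2K\ge N$. The map $N\cR$ is $\eta N$-flat. Theorem~\ref{thm:flat}(1), with $2K$ as the rank bound, gives $\eta\ge c\sqrt{N/K}$.

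(2) Take $q=4^{r+1}$ and $N=q^k=2^n$ in Theorem~\ref{thm:code}, so that $\cR=\mathcal T/(N+h)$. Then
\[\|\cR(\rho)-I/N\|_1\le2h/N=2kq^{-1/2}N^{-1/2}\le N^{-1/2},\]
and $K_r\le2^{1-r}N^2$. Every Pauli operator is symmetric or antisymmetric on each factor, so the vectorized Pauli operators diagonalize all the $\tau_w$. The Choi matrix of $\cR$ is therefore a multiple of the projection onto $K_r$ of them. Thus $\cR$ is a uniform mixture of $K_r$ Pauli operators. \hfill$\Box$

\end{document}
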